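# An Exact Youla Parameterization of Semiglobally Contracting Closed-Loops for Smooth Partially-Observed Systems with Finite-Energy Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** For partially-observed nonlinear plants, a contracting Youla parameter is known to give a closed loop that is contracting only "with transients", and disturbances can destroy even this. We ask what the transients contain, and which closed loops the architecture really parameterizes. We assume a contracting state feedback, a correct and contracting observer, and bounded, uniformly continuous derivatives for the plant, feedback and observer. The Youla parameter may be nonsmooth. We prove that the architecture is exact for *semiglobal* contraction, meaning contraction on every bounded set of initial states, references and finite-energy disturbances. On each such set, globally contracting parameters generate all and only the responses of semiglobally contracting closed loops. We also bound the incremental gain by an explicit product. Suppose the derivatives are Lipschitz and the parameter has a large Lipschitz bound $\gamma$. Then the worst-case gain at disturbance energy $R^2\ge1$ is $\exp\Theta(\gamma^2R^2)$ for every plant satisfying a curvature condition, whichever observer is used. Without disturbances it is at most quasi-polynomial in $\gamma$, with a leading constant that is attained.

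## I. Introduction

A policy class for learning-based control should contain only stabilizing controllers, and as many of them as possible. For linear plants the Youla parameterization achieves both aims. This remains true when the parameter $\mathcal Q$ is nonlinear and stability means contraction [3], so $\mathcal Q$ can be a recurrent equilibrium network (REN) [4] trained without constraints.

Barbara, Wang and Manchester [1] carried this architecture over to partially-observed nonlinear plants. Their guarantee has the form

$$|\Delta\chi_t|\le\beta(\chi^1_0,\chi^2_0)\,\mu^t,\qquad \|\Delta z\|_T\le\bar\gamma\|\Delta r\|_T+\kappa(\chi_0^1,\chi_0^2),$$

where $\chi$ is the closed-loop state, $r$ is a known input, $z$ is the output and $\mu<1$. The *transients* $\beta$ and $\kappa$ need not vanish when the two initial states coincide. The guarantee therefore does not say that nearby trajectories stay close. In this paper we determine how much sensitivity the transients can hide. The answer also identifies an incremental stability property for which the architecture is exact.

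### A. Previous work on non-incremental stability

Complete nonlinear parameterizations are known for stability of a single operating point. They use kernel representations [5] or internal models [6]. A recent one covers local exponential stability under state feedback [7]. These stability notions do not bound the distance between two disturbed trajectories.

### B. Youla parameterization for contracting closed-loops

An example in [1] shows that a constant disturbance can destroy contraction. The closest later work is by Barbara, Wang, Megretski and Manchester [2]. It gives exact parameterizations when any one of nonlinearity, partial observation and incremental stability is dropped. With all three present, it proves *d-tube* contraction for every contracting $\mathcal Q$. The d-tube bounds contain terms proportional to the disturbances and initial observer errors themselves, rather than to their increments. Incremental bounds are recovered there by restricting the gain of $\mathcal Q$, and converse results are given for certain classes of systems.

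Kawano, van der Schaft and Scherpen [8] treat the disturbance-free case. Gokhale et al. [9] show, in continuous time, that a contracting feedback and a contracting observer give a globally exponentially stable equilibrium.

### C. Contributions

Under the assumptions of Section III-B, which ask for more smoothness than [1], [2], we:

1. Prove an incremental bound with no transient or tube terms, for parameters of arbitrary gain (Theorem 1).
2. Show that the architecture is exact for semiglobal contraction under finite-energy disturbances, with no restriction on the form of the observer (Theorem 2).
3. Find the sharp growth of the worst-case gain when the derivatives are Lipschitz (Theorem 3).

Examples show that neither smoothness nor the word "semiglobal" can be omitted. One of them shows that the global converse stated in [1, Thm. 2] needs an additional hypothesis on the observer.

### D. Notation

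We write $|\cdot|$ for the Euclidean and induced norms, and $\|\cdot\|$ for the $\ell_2$ norm. For $\rho\in(0,1]$ let

$$\|a\|_{T,\rho}^2=\sum_{t=0}^T\rho^{-2t}|a_t|^2,\qquad \|a\|_{-1,\rho}=0.$$

For two trajectories, $\Delta a=a^1-a^2$. Logarithms are natural, and $\log^+s=\log\max\{1,s\}$.

### E. Definitions

All systems have finite-dimensional states and the form

$$\chi_{t+1}=F(\chi_t,r_t,d_t),\qquad z_t=H(\chi_t,r_t,d_t),\tag{1}$$

with $F$ and $H$ globally Lipschitz. We call $(\chi_0,r,d)$ the *data*, and set

$$\mathcal B_R=\{(\chi_0,r,d):\ |\chi_0|\le R,\ \sup_t|r_t|\le R,\ \|d\|\le R\}.$$

**Definition 1 (Contraction).** System (1) is *contracting*, with overshoot $\beta$ and rate $\mu\in(0,1)$, if any two trajectories with the same inputs satisfy

$$|\Delta\chi_t|\le\beta\mu^t|\Delta\chi_0|\quad\text{for all }t.\tag{2}$$

It is *contracting in a constant metric* if $V(\Delta\chi_{t+1})\le\theta V(\Delta\chi_t)$ along all such pairs, for some positive-definite quadratic form $V$ and some $\theta<1$.

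Condition (2) is the definition used in [2]. A constant metric implies the Lyapunov definition of [1], which in turn implies (2).

**Definition 2 (Semiglobal contraction).** System (1) is *semiglobally contracting* if, for every $R$, there are $\beta$ and $\mu\in(0,1)$ such that (2) holds for any two trajectories with the same inputs and with data in $\mathcal B_R$.

A contracting system is automatically Lipschitz from its data to its output in $\ell_2$. A semiglobally contracting system is Lipschitz on each $\mathcal B_R$ (Lemma 5). No additive transient appears in either case.

## II. Problem statement

Consider the disturbed plant

$$\mathcal G_d:\quad x_{t+1}=f(x_t,\bar u_t)+d^x_t,\qquad y_t=c(x_t)+d^y_t,\qquad \bar u_t=u_t+r_t.\tag{3}$$

The input $r$ is known, $d=(d^x,d^y)$ is unknown, and the controlled output is $z=(x,u)$. A controller is a system

$$\mathcal K:\quad \phi_{t+1}=f_K(\phi_t,r_t,y_t),\qquad u_t=h_K(\phi_t,r_t,y_t)\tag{4}$$

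with Lipschitz maps. We want to parameterize the controllers whose closed loop is semiglobally contracting, and to bound the gain of that closed loop in terms of the parameter.

## III. An exact nonlinear Youla parameterization

### A. The Youla architecture

We use the architecture of [1] unchanged:

$$\mathcal K_{\mathcal Q}:\quad \hat x_{t+1}=f_o(\hat x_t,\bar u_t,y_t),\qquad u_t=k(\hat x_t)+\tilde u_t,\tag{5}$$

$$\mathcal Q:\quad q_{t+1}=f_q(q_t,r_t,\tilde y_t),\qquad \tilde u_t=h_q(q_t,r_t,\tilde y_t).\tag{6}$$

Here $\tilde y_t=y_t-c(\hat x_t)$ is the innovation, and we write $\tilde x=x-\hat x$. When Definition 2 is applied to $\mathcal Q$, the innovation plays the role of $d$.

### B. Assumptions

- **A1)** *Contracting state feedback:* Let $f_k(x,v)=f(x,k(x)+v)$. The system $x_{t+1}=f_k(x_t,v_t)$ is contracting with rate $\lambda$.
- **A2)** *Observer correctness:* $f_o(x,u,c(x))=f(x,u)$ for all $x,u$.
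- **A3)** *Contracting observer:* The observer, with inputs $(\bar u,y)$, is contracting with rate $\alpha$. Enlarging $\lambda$ if needed, we take $\alpha\le\lambda$.
- **A4)** *Smooth maps:* $f_o$, $c$ and $k$ have bounded, uniformly continuous derivatives.

We fix a common modulus of continuity $\omega$ for these derivatives that is bounded, continuous, concave and nondecreasing, with $\omega(0)=0$. For Lipschitz derivatives we take $\omega(s)=L\min\{s,1\}$.

Assumptions A1–A3 follow from those of [1]. In particular, A1 is obtained by restricting the base closed loop there to $\hat x=x$. Only A4 is stronger. It places no condition on $\mathcal Q$ or $\mathcal K$, so ReLU networks are allowed.

### C. Theoretical results

Our first result bounds the incremental gain. For a closed-loop trajectory define

$$\eta_t=\alpha^t|\tilde x_0|+\sum_{j=0}^t\lambda^{t-j}|d_j|.\tag{7}$$

Up to a constant, $\eta_t$ bounds the observer error, whatever control is applied.

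**Theorem 1.** *Suppose A1–A4 hold. There is a constant $C$, depending only on the plant, observer and feedback and on the constants and modulus in A1–A4, with the following property. Let $\frac{1+\lambda}{2}\le\rho\le1$, $\gamma\ge1$ and $\kappa\ge0$, and suppose that $\mathcal Q$ satisfies*

$$\|\Delta\tilde u\|_{T,\rho}\le\gamma\big(\|\Delta r\|_{T,\rho}+\|\Delta\tilde y\|_{T,\rho}\big)+\kappa|\Delta q_0|\quad\text{for all }T.\tag{8}$$

*Then any two closed-loop trajectories satisfy*

$$\|\Delta(z,\hat x,\tilde y)\|_{T,\rho}\le C\gamma\,E_T\prod_{t=1}^T\max\{1,\ C\gamma\,\omega(\bar\eta_t)\},\tag{9}$$

*where $\bar\eta_t=\max\{\eta^1_t,\eta^2_t\}$ and*

$$E_T=|\Delta x_0|+|\Delta\hat x_0|+\kappa|\Delta q_0|+\|\Delta r\|_{T,\rho}+\|\Delta d\|_{T,\rho}.$$

*If the closed-loop data are restricted to a convex set, (8) is needed only for the initial states and inputs of $\mathcal Q$ that this set produces.*

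All proofs are in the appendix. As usual in contraction analysis [10], we integrate the variational dynamics along a path. The obstacle, identified in [2], is that $\tilde u$ feeds back into $\tilde y$. In the variational dynamics this feedback is strictly causal and has strength $\omega(\eta_t)$. Times at which $\gamma\omega(\eta_t)$ is small are absorbed by a small-gain argument. Each remaining time costs only one factor, because of strict causality.

If $d$ has finite energy, only finitely many factors in (9) exceed one. This leads to our main result.

**Theorem 2.** *Suppose A1–A4 hold.*

1. *The closed loop of $\mathcal G_d$ and $\mathcal K_{\mathcal Q}$ is semiglobally contracting if and only if $\mathcal Q$ is semiglobally contracting.*
2. *Let $\mathcal K$ be any controller whose closed loop with $\mathcal G_d$ is semiglobally contracting, and fix $\phi_0$ and $\hat x_0$. There are a semiglobally contracting $\mathcal Q$ and an initial state $q_0$ such that $\mathcal K_{\mathcal Q}$ and $\mathcal K$ have the same input-output map.*
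3. *For such a $\mathcal K$ and any $R$, there are a $\mathcal Q$ that is globally contracting in a constant metric, and an initial state $q_0$, such that $\mathcal K_{\mathcal Q}$ and $\mathcal K$ produce the same $z_t$ for all $t$ and all $(x_0,r,d)\in\mathcal B_R$.*

Parts 1 and 3 together describe the policy class of [1] exactly. On every $\mathcal B_R$, the maps $(x_0,r,d)\mapsto z$ generated by contracting and Lipschitz parameters are precisely those generated by controllers with semiglobally contracting closed loops. In particular, this set of maps does not depend on the choice of observer or state feedback. The order and gain of the parameter in part 3 may depend on $R$.

**Remark 1.** Parts 2 and 3 cover all controllers considered in [1, Thm. 2]. They also cover every $\mathcal K$ with uniformly continuous derivatives whose closed loop is only assumed to be contracting for $d=0$ (Lemma 8). Taking $\mathcal Q=0$ in part 1 gives a separation principle whose conclusion is incremental.

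Our last result shows that the growth allowed by (9) really occurs. Take $\rho=1$. Consider the supremum of $\|\Delta z\|_{T,1}/E_T$ over all $T$, all contracting $\mathcal Q$ satisfying (8), and all pairs of trajectories with $E_T>0$, $\Delta q_0=0$ and $|\tilde x^i_0|\le R$. Denote it by

- $\Gamma_0(\gamma,R)$ if $d^i=0$;
- $\Gamma_2(\gamma,R)$ if $\|d^i\|\le R$;
- $\Gamma_\infty(\gamma,R)$ if $\sup_t|d^i_t|\le R$.

Call the plant *curved* if $f$ and $c$ are $C^2$ and there is an equilibrium $x^\star=f(x^\star,\bar u^\star)$ at which some Markov parameter

$$x\mapsto Dc(x)\,[\partial_xf(x,\bar u^\star)]^j\,\partial_uf(x,\bar u^\star),\qquad j\ge0,\tag{10}$$

has a nonzero derivative. The plant $f=0.5\sin x+u$, $c=x$ of [1, Example 1] is curved: take $j=1$ and $x^\star=\pi/2$.

**Theorem 3.** *Suppose A1–A4 hold with Lipschitz derivatives.*

1. *As $\gamma\to\infty$, uniformly in $R\ge1$,*
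$$\log\Gamma_0(\gamma,R)\le(1+o(1))\,\frac{\log\gamma\,\big(\log R+\tfrac12\log\gamma\big)}{\log(1/\alpha)}.\tag{11}$$
*For every $\alpha\in(0,1)$, equality holds for some plant, observer and feedback.*
2. *There is $C$ such that, for all $\gamma\ge1$,*
$$\log\Gamma_2(\gamma,R)\le C\gamma^2R^2\ \text{ if }R\ge1,\qquad \Gamma_\infty(\gamma,R)\le C\gamma\ \text{ if }R\le\frac1{C\gamma}.$$
3. *If the plant is curved, then for every such observer and feedback there is $C'$ such that, for all large $\gamma$,*
$$\log\Gamma_2(\gamma,R)\ge\frac{\gamma^2R^2}{C'}\ \text{ if }R\ge1,\qquad\Gamma_\infty(\gamma,R)=\infty\ \text{ if }R\ge\frac{C'}{\gamma}.$$

*All the lower bounds are obtained with static linear parameters.*

The disturbance used in part 3 moves the plant while leaving the measurement unchanged. The idea of separating the operating points of plant and controller in this way goes back at least to Georgiou [11].

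## IV. Examples

### A. Necessity of the restrictions

**Example 1 (Smoothness is needed).** Let $x=(a,b)$ and

$$a_{t+1}=\bar u_t,\qquad b_{t+1}=\alpha b_t,\qquad y_t=\max\{0,\min\{a_t,b_t\}\}.$$

Take $k=0$, a copy of the plant as observer, and $\tilde u=\gamma\tilde y$ with $\gamma>1$. All assumptions of [1] hold, as do A1–A3.

Set $r=0$, $d=0$, $\hat x_0=0$ and $b_0=1$. Then $\tilde y=y$. From $a_0=0$ we get $a\equiv0$. From $a_0=(\alpha/\gamma)^T$ we get $a_t=\gamma^ta_0\le\alpha^t$ for $t\le T$. The overshoot on one fixed ball is thus at least $\gamma^T$ for every $T$. So the closed loop is not semiglobally contracting, and the transients cannot be removed under the assumptions of [1] alone.

**Example 2 (One contracting parameter may not serve all $R$).** Consider the scalar system

$$f(x,u)=u,\qquad c(x)=x,\qquad k=0,\qquad f_o(\hat x,u,y)=u+\tfrac12\sin(y-\hat x)\sin4u.$$

Assumptions A1–A4 hold. The base closed loop is contracting under all disturbances, since $\Delta x_{t+1}=0$ and $|\Delta\hat x_{t+1}|^2\le\frac12(|\Delta x_t|^2+|\Delta\hat x_t|^2)$. The controller $u=y/2$ gives a stable linear closed loop. The hypotheses of [1, Thm. 2] are therefore met.

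Suppose one $\mathcal Q$ reproduces this controller on every $\mathcal B_R$. By causality it does so for all $d$ and all bounded $r$. Every innovation sequence arises from some $d^y$, so $\mathcal Q$ must output $\tilde u_t=(\hat x_t+\tilde y_t)/2$.

Take $\tilde y_0=0$, so that $\hat x_1=\hat x_0/2+r_0$ can be set freely through $r_0$. For $t\ge1$ take $\tilde y_t=\pi/2$ and $r_t=-\pi/4$. Then

$$\hat x_{t+1}=\tfrac12(\hat x_t+\sin2\hat x_t),$$

which has the fixed point $0$ and a fixed point $\xi>0$. Two inputs that differ only at $t=0$ thus give outputs that differ by $\xi/2$ forever. Hence $\mathcal Q$ is neither contracting nor Lipschitz.

The conclusion of [1, Thm. 2] therefore fails for this observer. Its proof treats the observer's correction term as an external signal, although that term depends on the state.

**Example 3 (Global contraction can be impossible).** Let

$$a_{t+1}=8\sin b_t\sin a_t+\bar u_t,\qquad b_{t+1}=b_t/4,\qquad y_t=a_t.$$

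The feedback $k=-8\sin b\sin a$ and the observer $f_o=(8\sin\hat b\sin y+u,\ \hat b/4)$ satisfy A1–A4. Take $r=0$, $d=0$ and any causal controller that maps $y\equiv0$ to $u\equiv0$.

Start from $a_0=4^{-T}$ and choose the residues of $b_0,b_1,\dots,b_T$ modulo $2\pi$ in turn. Given the residue of $b_{t-1}$, there are four possibilities for that of $b_t$, spaced by $\pi/2$. One has $\sin b_t\ge1/\sqrt2$ and another has $\sin b_t\le-1/\sqrt2$. The earlier choices already determine $u_t$. So while $|a_t|\le1$ we can arrange

$$|a_{t+1}|\ge4\sqrt2\,|\sin a_t|\ge4|a_t|.$$

These choices are realized by $b_0=4^Tb_T$ with $b_T\in[0,2\pi)$, and they give $|a_t|\ge1$ for some $t\le T$. The trajectory from $(0,b_0)$ has $a\equiv0$. The overshoot is therefore at least $4^T$ for every $T$, and no such controller gives a contracting closed loop.

### B. Key results

Under A1–A4, a contracting parameter of any gain gives a contracting and Lipschitz closed loop on every $\mathcal B_R$. The constants, however, depend strongly on that gain. For curved plants with Lipschitz derivatives, the tolerable level of persistent noise is of order $1/\gamma$. Above this level, incremental stability can fail, as it does in [1, Example 1].

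The bound (11) also quantifies the cost of a slow observer. In [1] the observer was de-tuned to give the network a longer innovation sequence to act on. In the worst case, the logarithm of the gain is proportional to the observer's time constant $1/\log(1/\alpha)$.

## Appendix: Proofs of theorems

We begin with five auxiliary results. The first is standard, and the second is a semiglobal form of a standard fact. We write $\|\cdot\|_t$ for $\|\cdot\|_{t,\rho}$. We often use Young's inequality: for $\mu<\rho$, convolution with $\mu^t$ has gain at most $(1-\mu/\rho)^{-1}$ in this norm.

When the data move along a line segment with parameter $s\in[0,1]$, every signal value is a Lipschitz function of $s$. So for almost every $s$, all of them are differentiable. We write $\delta=d/ds$ at such a point. Incremental bounds pass to these derivatives through difference quotients, and bounds on the derivatives can be integrated over $s$.

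**Lemma 4.** *Let $\chi_{t+1}=F(\chi_t,v_t)$ be contracting with constants $\beta,\mu$. If $\chi'_{t+1}=F(\chi'_t,v_t)+p_t$, then*

$$|\chi'_t-\chi_t|\le\beta\mu^t|\chi_0'-\chi_0|+\beta\sum_{j<t}\mu^{t-1-j}|p_j|.$$

*If $F$ is $C^1$, any product of $i$ consecutive Jacobians $\partial_\chi F$ along an unperturbed trajectory has norm at most $\beta\mu^i$.*

*Proof.* Switch on $p_0,p_1,\dots$ one at a time, and apply (2) from time $j+1$ to bound the effect of $p_j$. The second claim is the derivative of (2). ∎

**Lemma 5.** *Let (1) be semiglobally contracting. For every $R$ there are $M$ and $\mu\in(0,1)$ such that, for data in $\mathcal B_R$, we have $|\chi_t|\le M$ and*

$$|\Delta\chi_t|\le M\mu^t|\Delta\chi_0|+M\sum_{j<t}\mu^{t-j}\big(|\Delta r_j|+|\Delta d_j|\big).\tag{12}$$

*Hence for each $\rho\in(\mu,1]$ there is $M'$ such that $\|\Delta z\|_T\le M'(|\Delta\chi_0|+\|\Delta r\|_T+\|\Delta d\|_T)$ for all $T$. If (1) is contracting, both incremental bounds hold for all data.*

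*Proof.* Write $w=(r,d)$, let $S$ be the left shift, and let $\Phi_t(\chi_0,w)$ be the state at time $t$. Let $m_t$ be the supremum of $|\Phi_t(0,w)|$ over the inputs allowed in $\mathcal B_R$. This set of inputs is invariant under $S$, and on it $|F(0,w_0)|\le R'$ for some $R'\ge R$. Since

$$\Phi_{t+1}(0,w)=\Phi_t(F(0,w_0),Sw),$$

contraction on $\mathcal B_{R'}$ gives $m_{t+1}\le m_t+\beta\mu^tR'$. So $m_t$ is bounded. By (2), all trajectories with data in $\mathcal B_R$ are then uniformly bounded.

To prove (12), first change the initial state using (2). Then let $w^{(j)}$ equal $w^1$ before time $j$ and $w^2$ from time $j$ on. These inputs are allowed in $\mathcal B_{2R}$, so the resulting states are bounded by some $R''\ge2R$. The trajectories for $w^{(j)}$ and $w^{(j+1)}$ differ by at most $\operatorname{Lip}(F)|\Delta w_j|$ at time $j+1$, and have equal inputs afterwards. Apply contraction on $\mathcal B_{R''}$ and sum over $j<t$.

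The output bound follows from Young's inequality. For a contracting system the same argument needs no bound on the states. ∎

The next lemma combines the small-gain and Grönwall inequalities. It plays the role that Carleman's resolvent inequality plays for Hilbert–Schmidt Volterra operators [12, Ch. XI].

**Lemma 6.** *Let $n$ and $g$ be nonnegative sequences with $\|n\|_t\le A+\|gn\|_{t-1}$ for $0\le t\le T$, where $gn$ is the pointwise product. Then*

$$\|n\|_T\le2A\prod_{j<T}\max\{1,3g_j\}.$$

*If $g_j=M\omega(\theta_j)$ with $\theta_j\ge0$ and $\|\theta\|\le R$, the product is bounded in terms of $M$, $R$ and $\omega$ only.*

*Proof.* Let $N_t=\|n\|_t^2$ and $J=\{j:g_j>1/2\}$. Square the hypothesis and split the sum according to $J$:

$$N_t\le2A^2+\tfrac12N_t+2\sum_{j<t,\ j\in J}g_j^2N_j.$$

Absorbing the middle term and using induction gives $N_t\le4A^2\prod_{j<t,\,j\in J}(1+4g_j^2)$. For $j\in J$ we have $1+4g_j^2\le9g_j^2$, which proves the bound.

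For the last claim, choose $s_0>0$ with $3M\omega(s_0)\le1$. At most $R^2/s_0^2$ factors exceed one, and each of those is at most $3M\sup\omega$. ∎

**Lemma 7.** *Let $\mathcal Q$ be semiglobally contracting, and fix $q_0$ and $R\ge|q_0|$. There are a system $\mathcal Q'$, contracting in a constant metric, and an initial state from which $\mathcal Q'$ has the same output as $\mathcal Q$ whenever $\sup_t|r_t|\le R$ and $\|\tilde y\|\le R$.*

*Proof.* By Lemma 5, the states of $\mathcal Q$ on $\mathcal B_R$ are bounded by some $M\ge R$. Choose $N\ge2$ with $\beta\mu^N\le1/2$, where $\beta,\mu$ are the constants for $\mathcal B_M$.

Write $w=(r,\tilde y)$. The input windows of length $N$ with $\max_i|r_i|\le R$ and $\sum_i|\tilde y_i|^2\le R^2$ form a compact convex set. Let $\pi$ be the Euclidean projection onto it, and let $\pi_M$ be the projection onto $\{|q|\le M\}$. For a window $W$, let $\Psi_j(q,W)$ be the state that $\mathcal Q$ reaches from $q$ under the last $j$ entries of $\pi W$. For every $W$, the map $q\mapsto\Psi_N(\pi_Mq,W)$ is $\frac12$-Lipschitz.

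The state of $\mathcal Q'$ has three parts:

- a shift register $v$ holding the previous $N-1$ inputs, initially zero;
- a clock $\tau\in\mathbb R^{N-1}$ with $\tau^+=(0,\tau_1,\dots,\tau_{N-2})$, initially $(1,0,\dots,0)$;
- a register $(p_1,\dots,p_N)$, initially $(q_0,0,\dots,0)$.

Let $W=(v,w_t)$, and let $\sigma$ be the projection onto $[0,1]$. Set $p_{i+1}^+=p_i$ for $i<N$, and

$$p_1^+=\sigma\Big(1-\sum_j\tau_j\Big)\Psi_N(\pi_Mp_N,W)+\sum_{j=1}^{N-1}\sigma(\tau_j)\Psi_j(q_0,W).$$

The output is $h_q(p_1,w_t)$. Every factor in the formula for $p_1^+$ is bounded and Lipschitz, so $\mathcal Q'$ has globally Lipschitz maps.

For the inputs in the statement, $\pi$ is inactive. At times $t\le N-2$ the update gives $p_1^+=\Psi_{t+1}(q_0,W)=q_{t+1}$. At later times $\tau=0$ and, by induction, $p_N=q_{t+1-N}$. Then $\pi_M$ is inactive and again $p_1^+=q_{t+1}$. So the outputs agree.

Now take any two states of $\mathcal Q'$ and any common input. With $\psi=(v,\tau)$ we have $\Delta\psi^+=Z\Delta\psi$ for a nilpotent matrix $Z$. Also $|\Delta p_1^+|\le\frac12|\Delta p_N|+L_1|\Delta\psi|$ for some $L_1>0$, so

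$$|\Delta p_1^+|^2\le\tfrac12|\Delta p_N|^2+2L_1^2|\Delta\psi|^2.$$

Put $\theta=2^{-1/N}$ and

$$V_1=\sum_{i=1}^N\theta^{i-1}|\Delta p_i|^2,\qquad V_2=\sum_{i\ge0}\theta^{-i}|Z^i\Delta\psi|^2.$$

Then $V_1^+\le\theta V_1+2L_1^2|\Delta\psi|^2$ and $V_2^+=\theta(V_2-|\Delta\psi|^2)$. The positive-definite form $V=V_1+2L_1^2V_2/\theta$ therefore satisfies $V^+\le\theta V$. ∎

**Lemma 8.** *If $F$ in (1) has a bounded, uniformly continuous derivative, and (1) is contracting for $d=0$, then (1) is semiglobally contracting.*

*Proof.* Let $\omega_F$ be a bounded, nondecreasing modulus of continuity for $DF$. Fix inputs allowed in $\mathcal B_R$, and move $\chi_0$ along a segment. Let $\bar\chi$ be the trajectory with the same $\chi_0$ and $r$, but with $d=0$. By Lemma 4, the sequence $\theta_t=|\chi_t-\bar\chi_t|+|d_t|$ satisfies $\|\theta\|=O(R)$. Moreover,

$$|\delta\chi_{t+1}-\partial_\chi F(\bar\chi_t,r_t,0)\,\delta\chi_t|\le\omega_F(\theta_t)|\delta\chi_t|.$$

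Choose $\rho<1$ above the contraction rate. Lemma 4 and Young's inequality give $\|\delta\chi\|_t\le M|\delta\chi_0|+M\|\omega_F(\theta)\delta\chi\|_{t-1}$ for a constant $M$. Apply Lemma 6 and integrate over the segment. ∎

### Proof of Theorem 1

Here $C$ denotes constants that depend only on the objects in A1–A4. Concavity gives $\omega(as)\le a\omega(s)$ for $a\ge1$. By A2 and A4, the derivatives of $f$ and $f_k$ are therefore bounded and have modulus $C\omega$.

*a) Bounds along one trajectory.* By A2,

$$x_{t+1}=f_o(x_t,\bar u_t,y_t-d^y_t)+d^x_t.$$

So $x$ solves the observer equation up to an additive perturbation of size at most $C|d_t|$.

Next put $v_t=\bar u_t-k(x_t)$, so that $x_{t+1}=f_k(x_t,v_t)+d_t^x$. Define a comparison trajectory by $\bar x_{t+1}=f_k(\bar x_t,v_t)$ and $\bar x_0=x_0$. Lemma 4, applied with A3 and with A1, gives

$$|\tilde x_t|+|\tilde y_t|+|x_t-\bar x_t|+|d_t|\le C\eta_t.\tag{13}$$

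This holds for every $\mathcal Q$. Lemma 4 also shows that products of $i$ consecutive matrices from either of the sequences

$$J_t=\partial_{\hat x}f_o(\hat x_t,\bar u_t,y_t),\qquad M_t=\partial_xf_k(\bar x_t,v_t)$$

have norm at most $C\lambda^i$. Put $\varepsilon_t=\omega(\eta_t)$. This sequence is bounded, and $\varepsilon_t\le\varepsilon_{t+1}/\alpha$ because $\eta_{t+1}\ge\alpha\eta_t$.

*b) Variational dynamics.* Join the two sets of data by a segment, fix a point of differentiability, and apply part a) to the trajectory at that point. Let

$$n_t=|\delta x_t|+|\delta\tilde x_t|+|\delta\tilde u_t|,\qquad h_t=|\delta r_t|+|\delta d_t|.$$

Differentiating the control gives

$$\delta\bar u_t=Dk(x_t)\delta x_t+[Dk(\hat x_t)-Dk(x_t)]\delta x_t-Dk(\hat x_t)\delta\tilde x_t+\delta\tilde u_t+\delta r_t.\tag{14}$$

In particular,

$$|\delta\bar u_t|+|\delta x_{t+1}|\le C(n_t+h_t).\tag{15}$$

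The plant and observer satisfy

$$\delta x_{t+1}=Df_o(x_t,\bar u_t,c(x_t))\big(\delta x_t,\ \delta\bar u_t,\ Dc(x_t)\delta x_t\big)+\delta d^x_t,$$

$$\delta\hat x_{t+1}=Df_o(\hat x_t,\bar u_t,y_t)\big(\delta x_t-\delta\tilde x_t,\ \delta\bar u_t,\ Dc(x_t)\delta x_t+\delta d^y_t\big).$$

By (13), the two values of $Df_o$ differ by at most $C\varepsilon_t$. Subtracting and using (15),

$$|\delta\tilde x_{t+1}-J_t\delta\tilde x_t|\le C(\varepsilon_tn_t+h_t).\tag{16}$$

Since $\delta\tilde y_t=Dc(\hat x_t)\delta\tilde x_t+[Dc(x_t)-Dc(\hat x_t)]\delta x_t+\delta d_t^y$, we also have

$$|\delta\tilde y_t|\le C(|\delta\tilde x_t|+\varepsilon_t|\delta x_t|+h_t).\tag{17}$$

Finally, insert (14) into the derivative of (3), and use $|\partial_xf_k(x_t,v_t)-M_t|\le C\varepsilon_t$. This gives

$$|\delta x_{t+1}-M_t\delta x_t|\le C(\varepsilon_tn_t+|\delta\tilde x_t|+|\delta\tilde u_t|+h_t).\tag{18}$$

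*c) Closing the loop.* For $t\le T$ define

$$D_t=E_T+\big\|(\varepsilon_{j+1}n_j)_j\big\|_{t-1}.$$

Young's inequality has a uniform constant, since $\rho\ge(1+\lambda)/2$. We obtain four bounds in turn.

- By (16) and $\varepsilon_j\le\varepsilon_{j+1}/\alpha$, we have $\|\delta\tilde x\|_t\le CD_t$.
- By (15), $\varepsilon_j|\delta x_j|\le C(\varepsilon_jn_{j-1}+h_{j-1})$ for $j\ge1$, and $\varepsilon_0|\delta x_0|\le CE_T$. So (17) gives $\|\delta\tilde y\|_t\le CD_t$.
- By (8), applied to trajectories on the segment, $\|\delta\tilde u\|_t\le C\gamma D_t$. This is the only use of (8).
- By (18), $\|\delta x\|_t\le C\gamma D_t$.

Hence $\|n\|_t\le C\gamma D_t$ for all $t\le T$. Lemma 6, with $A=C\gamma E_T$ and $g_j=C\gamma\varepsilon_{j+1}$, yields

$$\|n\|_T\le C\gamma E_T\prod_{t=1}^T\max\{1,C\gamma\varepsilon_t\}.$$

We have $\|\delta(z,\hat x,\tilde y)\|_T\le C(\|n\|_T+E_T)$. Since $\eta_t$ is a convex function of the data, $\eta_t\le\bar\eta_t$ along the segment. Integrating over $s$ proves (9). ∎

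### Proof of Theorem 2

*a) Sufficiency in part 1.* Let $\mathcal Q$ be semiglobally contracting, and restrict the closed-loop data to the convex set $\mathcal B_R$. By (7) and (13), $\|\eta\|+\|\tilde y\|\le CR$. So the data of $\mathcal Q$ stay in a fixed ball. On that ball, Lemma 5 gives (12) with some rate $\mu$. It also gives (8) for any fixed $\rho$ with $\max\{\mu,\frac{1+\lambda}2\}<\rho<1$.

By the last claim of Lemma 6, the product in (9) is bounded uniformly in $T$ and over $\mathcal B_R$. For equal inputs we conclude that

$$|\Delta x_t|+|\Delta\hat x_t|+|\Delta\tilde y_t|\le M_R\,\rho^t\,|\Delta(x_0,\hat x_0,q_0)|$$

for a constant $M_R$. Inserting the bound on $\Delta\tilde y$ into (12) for $\mathcal Q$ gives a bound of the same form for $\Delta q_t$.

*b) Part 2.* We use the parameter constructed in [1]. The system $\mathcal Q_{\mathcal K}$ has state $\xi=(x',\phi)$ and equations

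$$y'_t=c(x'_t)+\tilde y_t,\qquad u_t=h_K(\phi_t,r_t,y'_t),\qquad\tilde u_t=u_t-k(x'_t),$$

$$x'_{t+1}=f_o(x'_t,u_t+r_t,y'_t),\qquad\phi_{t+1}=f_K(\phi_t,r_t,y'_t).$$

Use it in (5) with $x'_0=\hat x_0$. Induction gives $x'=\hat x$ and $y'=y$, so the resulting controller has the input-output map of $\mathcal K$.

It remains to prove that $\mathcal Q_{\mathcal K}$ is semiglobally contracting. By A2, $x'_{t+1}=f(x'_t,\bar u_t)+w_t$, where

$$w_t=f_o(x'_t,\bar u_t,c(x'_t)+\tilde y_t)-f_o(x'_t,\bar u_t,c(x'_t)).$$

Thus $\xi$ is a trajectory of the closed loop of $\mathcal G_d$ and $\mathcal K$, with disturbance $d=(w,\tilde y)$. Since $|w_t|\le C|\tilde y_t|$, data in $\mathcal B_R$ for $\mathcal Q_{\mathcal K}$ give data in a fixed larger ball for that closed loop.

Fix $(r,\tilde y)$ and move $\xi_0$ along a segment, keeping the data in $\mathcal B_R$. The two terms of $\delta w_t$ are values of $Df_o$ at points a distance $|\tilde y_t|$ apart. Both are applied to the vector $(\delta x'_t,\delta\bar u_t,Dc(x'_t)\delta x'_t)$. Since $h_K$ is Lipschitz,

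$$|\delta w_t|\le C_K\,\omega(|\tilde y_t|)\,|\delta\xi_t|$$

for a constant $C_K$. Now apply (12) to the closed loop, and choose $\rho\in(\mu,1)$. Young's inequality gives, for a constant $M'$ depending on $R$,

$$\|\delta\xi\|_t\le M'|\delta\xi_0|+M'\big\|\omega(|\tilde y|)\,\delta\xi\big\|_{t-1}.$$

By Lemma 6, $|\delta\xi_t|\le M''\rho^t|\delta\xi_0|$ uniformly over $\mathcal B_R$. Integration gives (2).

*c) Necessity in part 1.* Suppose the closed loop under $\mathcal K_{\mathcal Q}$ is semiglobally contracting. Apply part b) to $\mathcal K=\mathcal K_{\mathcal Q}$, whose state is $\phi=(\hat x,q)$. Then $\mathcal Q_{\mathcal K}$, with state $(x',\hat x,q)$, is semiglobally contracting.

If $x'_0=\hat x_0=0$, then $x'=\hat x$ for all time. So $y'-c(\hat x)=\tilde y$, and $q$ obeys (6). Hence $\mathcal Q$ is semiglobally contracting.

*d) Part 3.* In the closed loop with parameter $\mathcal Q_{\mathcal K}$, (13) bounds $\|\tilde y\|$ uniformly over $(x_0,r,d)\in\mathcal B_R$. Apply Lemma 7 to $\mathcal Q_{\mathcal K}$, with a radius exceeding this bound, $R$ and $|\xi_0|$. The resulting $\mathcal Q'$ returns the same $\tilde u$ on every pair $(r,\tilde y)$ that occurs. The same plant and observer trajectories therefore solve the closed-loop recursion with $\mathcal Q'$, and that recursion has a unique solution. ∎

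### Proof of Theorem 3

*a) Part 1.* For $g\ge1$ and $R\ge1$, the function $\ell_g(t)=\log^+(g\min\{1,R\alpha^t\})$ is nonincreasing. Hence

$$\sum_{t\ge1}\ell_g(t)\ \le\ \int_0^\infty\ell_g(t)\,dt=\frac{\log g\,(\log R+\frac12\log g)}{\log(1/\alpha)}\ \le\ \sum_{t\ge0}\ell_g(t).\tag{19}$$

When $d=0$ we have $\bar\eta_t\le R\alpha^t$. So (9) and (19), with $g$ a constant multiple of $\gamma$, give (11).

For equality, take

$$a_{t+1}=\bar u_t,\qquad b_{t+1}=\alpha b_t,\qquad y_t=\tanh b_t\,\sin a_t,$$

with $k=0$, a copy of the plant as observer, and $\tilde u=\gamma\tilde y$. Assumptions A1–A4 hold with $\lambda=\alpha$ and Lipschitz derivatives. Let $r=0$, $x_0=(s,R)$ and $\hat x_0=(s,0)$. Then $\tilde y=y$ and

$$a_{t+1}=\gamma\tanh(R\alpha^t)\sin a_t.$$

Comparing $s\to0$ with $s=0$ gives, for every $T$,

$$\Gamma_0(\gamma,R)\ge\tfrac12\prod_{t<T}\gamma\tanh(R\alpha^t).$$

Now use $\tanh b\ge\frac12\min\{1,b\}$ for $b\ge0$, and take $T$ to be the first integer with $\ell_{\gamma/2}(T)=0$. The right-hand inequality of (19), with $g=\gamma/2$, gives the matching lower bound.

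*b) Part 2.* For $\Gamma_2$, we have $\|\bar\eta\|\le CR$. Since $\log^+s\le s^2$, (9) gives $\Gamma_2\le C\gamma\exp(C\gamma^2R^2)$, which implies the claim. For $\Gamma_\infty$, we have $\bar\eta_t\le CR$. So every factor of the product in (9) equals one when $\gamma R$ is small enough.

*c) Part 3.* Choose a unit vector $\nu$ along which some map (10) has a nonzero derivative at $x^\star$. Put $x^\epsilon=x^\star+\epsilon\nu$ and apply the constant inputs

$$r=\bar u^\star-k(x^\star),\qquad d^x=x^\epsilon-f(x^\epsilon,\bar u^\star),\qquad d^y=c(x^\star)-c(x^\epsilon).$$

Then $|d_t|=O(\epsilon)$. For every static linear parameter acting on $\tilde y$, the point $(x,\hat x)=(x^\epsilon,x^\star)$ is a closed-loop equilibrium with $\tilde y=0$.

Let $(\mathsf A_\epsilon,\mathsf B_\epsilon,\mathsf C_\epsilon)$ be the linearization of the plant at $(x^\epsilon,\bar u^\star)$. Let $\mathsf K=Dk(x^\star)$ and $\mathsf L=\partial_yf_o(x^\star,\bar u^\star,c(x^\star))$. Differentiating A2 shows that the linearized closed loop is

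$$\begin{aligned}\delta x^+&=\mathsf A_\epsilon\delta x+\mathsf B_\epsilon\delta u,&\qquad\delta\tilde y&=\mathsf C_\epsilon\delta x-\mathsf C_0\delta\hat x,\\ \delta\hat x^+&=\mathsf A_0\delta\hat x+\mathsf B_0\delta u+\mathsf L\,\delta\tilde y,&\qquad\delta u&=\mathsf K\delta\hat x+\delta\tilde u.\end{aligned}\tag{20}$$

For real $\zeta$ define $G_\epsilon=(\zeta I-\mathsf A_\epsilon)^{-1}$ and

$$P_\epsilon=\mathsf C_\epsilon G_\epsilon\mathsf B_\epsilon,\qquad W=I+\mathsf C_0G_0\mathsf L,\qquad U=I-\mathsf KG_0\mathsf B_0,\qquad Y=\mathsf KG_0\mathsf L.$$

The derivative $P'=\partial_\epsilon P_\epsilon|_{\epsilon=0}$ is a rational function of $\zeta$. Its Laurent coefficients at infinity are the derivatives of (10) along $\nu$, so it is not identically zero. Fix $\zeta>1$ so large that $G_0$ exists, $P'\ne0$, and $W$ and $U$ are invertible. For small $\epsilon$ put

$$N_\epsilon=W^{-1}(P_\epsilon-P_0),\qquad S_\epsilon=N_\epsilon(U-YN_\epsilon)^{-1}=\epsilon W^{-1}P'U^{-1}+o(\epsilon).$$

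Choose unit vectors $e_u,e_y$ with $\sigma_0=e_y^\top W^{-1}P'U^{-1}e_u>0$, and take the parameter $\tilde u=\gamma e_ue_y^\top\tilde y$. For large $\gamma$, the intermediate value theorem gives $\epsilon\in(0,2/(\sigma_0\gamma))$ with $\gamma e_y^\top S_\epsilon e_u=1$. Define

$$\delta u=(U-YN_\epsilon)^{-1}e_u,\qquad\delta\tilde y=N_\epsilon\delta u,\qquad\delta x=G_\epsilon\mathsf B_\epsilon\delta u,\qquad\delta\hat x=G_0(\mathsf B_0\delta u+\mathsf L\,\delta\tilde y).$$

These vectors satisfy

$$\gamma e_ue_y^\top\delta\tilde y=e_u,\qquad \mathsf C_\epsilon\delta x-\mathsf C_0\delta\hat x=\delta\tilde y,\qquad \delta u-\mathsf K\delta\hat x=e_u.$$

Multiplied by $\zeta^t$, they therefore solve (20) in feedback with the chosen parameter. Moreover $\delta u\ne0$, and $|\delta x|+|\delta\hat x|\le C_1|\delta u|$ with $C_1$ independent of $\gamma$.

Apply the constant disturbance for $0\le t\le T$ and zero afterwards. Perturb the initial state by $s(\delta x,\delta\hat x)$ and let $s\to0$. The ratio $\|\Delta z\|_{T,1}/E_T$ has limit at least $\zeta^T/C_1$.

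For small $s$, both $|\tilde x_0|$ and $|d_t|$ are at most $C_2/\gamma$, with $C_2$ independent of $\gamma$. Since $T$ is arbitrary, $\Gamma_\infty(\gamma,R)=\infty$ for $R\ge C_2/\gamma$. For $R\ge1$ and large $\gamma$, the choice $T+1=\lfloor\gamma^2R^2/C_2^2\rfloor$ keeps $\|d\|\le R$. It gives

$$\log\Gamma_2(\gamma,R)\ge T\log\zeta-\log C_1\ge\gamma^2R^2/C'.\qquad∎$$
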